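# How much can be gained by moving the center in discrete–time $\mathcal H_\infty$ control?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The solution of the discrete–time $\mathcal H_\infty$ problem by Tudor, Oară and Sabău is built around a point of the unit circle, and its central controller depends on that point. We determine how far this controller can be improved by moving the center, for regular, possibly improper plants of McMillan degree $n$ and optimal level $0<\gamma<1$. Some center gives at most twice the minimum entropy, and the constant 2 cannot be lowered. Some center gives a closed–loop norm of at most $\tanh\big((2n+\sqrt\mu+3)\operatorname{artanh}\gamma\big)$, where $\mu$ is the least of $2n$ and the numbers of controls and measurements. For suitable plants the factor multiplying $\operatorname{artanh}\gamma$ exceeds $4n-\varepsilon$ at the prescribed center and $2n-\varepsilon$ at every center. In general no single center meets both guarantees. Complex centers are allowed, and the entropy bound needs them even for real plants.

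## I. INTRODUCTION

State–space $\mathcal H_\infty$ theory describes all suboptimal controllers by a linear fractional transformation of a stable contraction $Q$ [2], [3]. In practice one usually takes $Q=0$. In continuous time this central controller minimizes an entropy integral which dominates the LQG cost [4], a property that goes back to Arov and Krein [5]. The discrete–time minimum entropy controller is derived in [6]; see also [7].

Tudor, Oară and Sabău [1] obtained such a parametrization for improper and polynomial discrete–time plants. They use realizations centered at a point $z_0$ of the unit circle. The set of solutions does not depend on the center, but the central controller does. The only guarantee given for it is a closed–loop norm below one. We ask how much more can be guaranteed if the center is chosen well.

The closest quantitative results known to us do not optimize a center. Glover [8] bounded the gain of a strictly proper stable system by twice the sum of its Hankel singular values, and [9] gives the same bound for the $L^1$ norm of the impulse response. Zhou [10] compared the $\mathcal H_\infty$ performance of $\mathcal H_2$ and $\mathcal H_\infty$ optimal controllers, which corresponds here to the limit $\gamma\to0$. Bounds involving products of factors $(1+\sigma_i)/(1-\sigma_i)$ occur in stochastic balancing [11].

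We answer the question exactly for the entropy, and to leading order in $n$ for the norm. The entropy result follows from an identity for the average over all centers. The norm result rests on a hyperbolic inequality along geodesics of the frequency domain, modeled on the bound of [9], and on a covering argument that locates a good center. The connection between Hankel operators and Schur parameters is classical [12], as is the unitary embedding of the closed loop [13].

Section II fixes the notation and Section III defines the controller attached to a center. The results are in Section IV, followed by an example in Section V and conclusions in Section VI. The Appendix contains the proofs.

## II. PRELIMINARIES

Let $\mathbb D$ be the open unit disk. Integrals are taken over $\partial\mathbb D$ with respect to normalized arc length. $\mathcal{RH}_\infty$ consists of the complex rational matrices analytic for $|z|\ge1$, infinity included, and $\mathcal{BH}_\infty$ is its open unit ball. We write $\deg$ for the McMillan degree, $\otimes$ for the Redheffer product, and
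$$\mathrm{LFT}(S,Q)=S_{11}+S_{12}Q(I-S_{22}Q)^{-1}S_{21}.$$

Let $\mathbb B$ be the set of matrices of a given size with spectral norm less than one. For $X,Y\in\mathbb B$ put $D_Y=(I-Y^*Y)^{1/2}$ and
$$\varphi_Y(X)=D_{Y^*}^{-1}(X-Y)(I-Y^*X)^{-1}D_Y=D_{Y^*}(I-XY^*)^{-1}(X-Y)D_Y^{-1}.\tag{1}$$
The following facts are standard [14]. The map $\varphi_Y$ is an automorphism of $\mathbb B$ with inverse $\varphi_{-Y}$. It satisfies $\varphi_Y(X)^*=\varphi_{Y^*}(X^*)$ and
$$I-\varphi_Y(X)\varphi_Y(X')^*=D_{Y^*}(I-XY^*)^{-1}(I-XX'^*)(I-YX'^*)^{-1}D_{Y^*}.\tag{2}$$
The *hyperbolic distance*
$$d(X,Y)=\operatorname{artanh}\|\varphi_Y(X)\|$$
is a metric. It is preserved by adjoints, and holomorphic maps between such balls do not increase it.

For $0\le t\le1$ the singular values of $\varphi_{tX}(X)$ are $(1-t)\sigma/(1-t\sigma^2)$, where $\sigma$ runs over those of $X$. This expression increases with $\sigma$, so
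$$d(0,tX)+d(tX,X)=d(0,X).\tag{3}$$

We also use the convex function $\eta(X)=-\log\det(I-X^*X)$ and
$$h(X,Y):=\eta(\varphi_Y(X))=\eta(X)+\eta(Y)+2\log|\det(I-XY^*)|.\tag{4}$$
Thus $h>0$ unless $X=Y$. By (2), $h$ is unchanged when the same map (1) is applied to both arguments. The *entropy* of $G\in\mathcal{BH}_\infty$ is
$$\mathcal I(G)=\int\eta(G(z))\ \ge\ \|G\|_2^2 .$$

## III. PROBLEM FORMULATION

Let $T$ have blocks $T_{ij}$ of size $p_i\times m_j$ and a minimal realization of order $n$,
$$T(z)=\begin{bmatrix}0&D_{12}\\ D_{21}&0\end{bmatrix}+\begin{bmatrix}C_1\\ C_2\end{bmatrix}(zE-A)^{-1}\begin{bmatrix}B_1&B_2\end{bmatrix}(\alpha-\bar\alpha z),\tag{5}$$
where $z_0=\alpha^2\in\partial\mathbb D$ is not a pole. Let $\gamma$ be the infimum of $\|\mathrm{LFT}(T,K)\|_\infty$ over internally stabilizing controllers. We call $T$ *regular* if it satisfies the three hypotheses of [1] and a feasibility condition:

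- **(H₁)** $(A-zE,B_2)$ is stabilizable and $(C_2,A-zE)$ is detectable.
- **(H₂)** The system pencil of $T_{12}$ in (5) has full column rank on $\partial\mathbb D$.
- **(H₃)** The system pencil of $T_{21}$ in (5) has full row rank on $\partial\mathbb D$.
- **(H₄)** $0<\gamma<1$.

The plant is *square* if $p_1=m_2$ and $p_2=m_1$, and *scalar* if all four blocks are $1\times1$. Let $\mathcal G$ be the set of internally stable closed loops of norm less than one.

**Remark 1.** The Riccati conditions assumed in [1, Theorem 8] hold for every regular plant. Put $\Delta=\alpha E-\bar\alpha A$. In the variable $s=(z+z_0)/(2(z-z_0))$, (5) is a standard continuous–time realization with state matrix $-\frac12\Delta^{-1}(\alpha E+\bar\alpha A)$ and input matrices $-\Delta^{-1}B_j$. The two equations of [1], with the dual one centered at $\bar z_0$, become the usual Riccati equations for $-\Delta^*X\Delta$ and $-Z$. These have nonnegative stabilizing solutions when $\gamma<1$ [3], [15, Ch. 8].

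Let $\mathbf C$ be the coefficient matrix of [1, Theorem 8], so that the solutions of the problem are $\mathrm{LFT}(\mathbf C,Q)$ with $Q\in\mathcal{BH}_\infty$. A matrix $S\in\mathcal{RH}_\infty$, partitioned like $T$, is called a *generator* if:

- $\mathcal G=\{\mathrm{LFT}(S,Q):Q\in\mathcal{BH}_\infty\}$;
- for each $z\in\partial\mathbb D$, $S(z)$ is the leading block of a unitary matrix of order $p_1+m_1$.

We write $\chi=S_{22}$.

**Lemma 2.** *For a regular plant, $S=T\otimes\mathbf C$ is a generator with $\deg\chi\le2n$ and $\chi(z_0)=0$.*

To compare centers, we describe the central closed loop in terms of $\mathcal G$ alone. For $z,w\in\partial\mathbb D$ put
$$e(z)=\inf_{G\in\mathcal G}\eta(G(z)),\qquad J_w(G)=\int\frac{\eta(G(z))-e(z)}{|z-w|^2}.$$
Up to a constant factor, $J_w$ is the continuous–time entropy of [4], with $w$ as the point at infinity and the pointwise minimum subtracted.

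**Proposition 3.** *For a regular plant, $J_w$ has a unique minimizer $G_w$ in $\mathcal G$. For every generator,*
$$G_w=\mathrm{LFT}(S,\chi(w)^*).\tag{6}$$

We call $G_w$ the *central closed loop at $w$*. With $S=T\otimes\mathbf C$, it is produced by the controller $\mathrm{LFT}(\mathbf C,\chi(w)^*)$. Moving the center therefore needs no new Riccati equation and keeps the order at most $n$. This controller is in general complex when $w\neq\pm1$.

**Remark 4.** By Lemma 2, $G_{z_0}$ is the central closed loop of [1]. Suppose the plant can also be put in the form (5) at $w$, directly or after a loop shift that preserves $\mathcal G$. Since $G_w$ depends only on $\mathcal G$, the formulas of [1] centered at $w$ then give $G_w$. At the remaining points, Proposition 3 serves as the definition.

We compare $\mathcal I(G_w)$ with
$$\mathcal I_{\min}=\inf_{G\in\mathcal G}\mathcal I(G)\qquad\text{and}\qquad\mathcal I_{\rm nc}=\int e(z)\ge0 .$$
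The second quantity is the noncausal optimum, in which each frequency is optimized separately. We measure the norm by the *exponent*
$$\kappa(G)=\frac{\operatorname{artanh}\|G\|_\infty}{\operatorname{artanh}\gamma},\qquad\text{that is,}\qquad\frac{1+\|G\|_\infty}{1-\|G\|_\infty}=\Big(\frac{1+\gamma}{1-\gamma}\Big)^{\kappa(G)}.$$
For small norms, $\kappa(G)$ is approximately $\|G\|_\infty/\gamma$. For norms close to one it governs the margin $1-\|G\|_\infty$.

## IV. MAIN RESULTS

On average, centering on the circle exactly doubles the excess of the entropy over the noncausal optimum.

**Theorem 5.** *For every regular plant,*
$$\int\big(\mathcal I(G_w)-\mathcal I_{\rm nc}\big)=2\,(\mathcal I_{\min}-\mathcal I_{\rm nc}),\tag{7}$$
*where the integral is over $w$. Hence some center $w$, not a pole of $T$, has $\mathcal I(G_w)\le2\mathcal I_{\min}$. Moreover, for each optimal level $\gamma\in(0,1)$:*

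1. *For every $n\ge1$ there is a real scalar regular plant of degree $n$ with $\mathcal I(G_w)=2\mathcal I_{\min}>0$ for all $w$.*
2. *There are real scalar regular plants of degree two for which $\mathcal I(G_w)/\mathcal I_{\min}$ is arbitrarily large at both $w=1$ and $w=-1$.*

The next two theorems identify the worst–case exponent of the best center as $2n+O(\sqrt n)$. For scalar plants it lies between $2n$ and $2n+\frac32$.

**Theorem 6.** *Let $T$ be regular of degree $n$ and let $\mu=\min\{m_2,p_2,2n\}$. There is a center $w$, not a pole of $T$, with*
$$\kappa(G_w)\le2n+\sqrt\mu+3 .$$
*For square plants, $3$ can be replaced by $\frac12$.*

**Theorem 7.** *Let $n\ge1$, $0<\gamma<1$ and $\varepsilon>0$. There is a real, improper, scalar regular plant of degree $n$ and optimal level $\gamma$, with $z_0=1$, such that*
$$\kappa(G_{z_0})>4n-\varepsilon\qquad\text{and}\qquad\kappa(G_w)>2n-\varepsilon\quad\text{for all }w\in\partial\mathbb D .$$
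*More generally, for every $k\ge0$ and $Q\in\mathcal{BH}_\infty$ with $\deg Q\le k$, the controller $\mathrm{LFT}(\mathbf C,Q)$ gives an exponent greater than $(2n-\varepsilon)/(k+1)$.*

On these plants the best center essentially halves the exponent. In general this gain cannot be combined with any bound on the entropy ratio.

**Theorem 8.** *Let $n,\gamma,\varepsilon$ be as above and let $M\ge1$. There is a real scalar regular plant of degree $n$ and optimal level $\gamma$ for which every center with $\mathcal I(G_w)\le M\mathcal I_{\min}$ has $\kappa(G_w)>4n-\varepsilon$.*

## V. A NUMERICAL EXAMPLE

Consider the polynomial plant of degree one
$$T(z)=\begin{bmatrix}0.1(z-1)&0.6+0.4z\\ 1.4-0.4z&-1.6(z-1)\end{bmatrix},\qquad z_0=1 .$$
It belongs to the family (20) in the Appendix. In the variable $\xi=(z+4)/(4z+1)$, its closed loops are the stable functions equal to $\pm\frac14$ at $\xi=\pm\frac12$. The optimal one is $\xi/2$, so $\gamma=\frac12$. A generator is
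$$S=\frac1{21-4\xi^2}\begin{bmatrix}10\xi&\sqrt{21}\,(4\xi^2-1)\\ \sqrt{21}\,(4-\xi^2)&-10\xi\end{bmatrix}.$$
Formulas (8) and (11) below give $\mathcal I_{\min}\approx0.265$ and the following rounded values.

| Center $w$ | Norm of $G_w$ | Entropy of $G_w$ |
|---|---|---|
| $1$ | 0.874 | 0.557 |
| $-1$ | 0.874 | 0.841 |
| $-(8+15i)/17$ | 0.732 | 0.456 |

The mean entropy over all centers is $2\mathcal I_{\min}\approx0.530$. Both real centers are worse than this average.

## VI. CONCLUSIONS

For regular plants, the best center on the circle loses at most a factor two in entropy, and this loss can be unavoidable. The worst–case norm exponent of the best center is $2n$ to leading order, whereas a prescribed center can give nearly $4n$. We do not claim that the additive terms in Theorem 6 are optimal, and we prove no upper bound matching the last statement of Theorem 7 for general $k$.

## APPENDIX

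### A. Generators and entropy

**Proof (Lemma 2).** The parametrization of $\mathcal G$ is [1, Theorem 8]. Its proof [1, Propositions 12–14], which follows the pattern of [2], factors $T=T_I\otimes T_I'\otimes T''$ with $T''\otimes\mathbf C=\left[\begin{smallmatrix}0&I\\ I&0\end{smallmatrix}\right]$. Here:

- $T_I\in\mathcal{RH}_\infty$ has size $(p_1+m_1)\times(m_1+m_2)$ and is isometric on $\partial\mathbb D$;
- the dual factor $T_I'\in\mathcal{RH}_\infty$ has size $(m_2+p_2)\times(m_1+m_2)$ and is co–isometric on $\partial\mathbb D$.

By (H₂), $(T_I)_{12}$ is injective on the circle, so $\|(T_I)_{22}\|_\infty<1$. The small gain theorem shows that $S=T_I\otimes T_I'$ is stable.

For fixed $z\in\partial\mathbb D$, complete $T_I(z)$ by $p_1-m_2$ columns and $T_I'(z)$ by $m_1-p_2$ rows to unitary matrices. The same interconnection, with the added ports left open, is unitary of order $p_1+m_1$ and has $S(z)$ as leading block.

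Finally, $T$ and $\mathbf C$ have order $n$ and their diagonal blocks vanish at $z_0$. This gives the assertions on $\chi$. ∎

**Lemma 9.** *Let $S$ be a generator. Then $\chi\in\mathcal{BH}_\infty$. For $z\in\partial\mathbb D$, the map $\Phi_z(W)=\mathrm{LFT}(S(z),W)$ takes strict contractions to strict contractions, and*
$$d(\chi(z),W^*)\le\operatorname{artanh}\|\Phi_z(W)\|,\quad\text{with equality for square plants},\tag{8}$$
$$\eta(\Phi_z(W))=\eta(S_{11}(z))+\eta(W)+2\log|\det(I-\chi(z)W)|.\tag{9}$$

**Proof.** Partition the unitary matrix $U$ containing $S(z)$ so that $U_{11}=S_{11}(z)$. Since $S_{11}\in\mathcal G$, we have $\|U_{11}\|<1$. Hence the square blocks $U_{12},U_{21}$ are invertible and $\|U_{22}\|<1$. The leading block of $U_{22}$ is $\chi(z)$, so $\chi\in\mathcal{BH}_\infty$.

Unitarity and (1) give
$$\mathrm{LFT}(U,V)=U_{12}(I-VU_{22})^{-1}(V-U_{22}^*)U_{21}^{-*}=V_1\,\varphi_{U_{22}^*}(V)\,V_2,$$
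where $V_1,V_2$ are the unitary polar factors of $U_{12},U_{21}$. For $V=\left[\begin{smallmatrix}W&0\\0&0\end{smallmatrix}\right]$ the left side is $\Phi_z(W)$. Thus $\operatorname{artanh}\|\Phi_z(W)\|=d(V,U_{22}^*)$. Passing to leading blocks does not increase $d$ and changes nothing in the square case, which proves (8).

Identity (9) is (4), because $\det(I-VU_{22})=\det(I-\chi(z)W)$ and, taking $V=0$, $\eta(U_{22}^*)=\eta(S_{11}(z))$. ∎

Constant parameters are allowed, so (4) and (9) give
$$e(z)=\eta(S_{11}(z))-\eta(\chi(z)),\qquad\eta(\Phi_z(W))=e(z)+h(\chi(z),W^*).\tag{10}$$

**Proof (Proposition 3).** Let $G=\mathrm{LFT}(S,Q)$. Put $\tilde\chi=\varphi_{\chi(w)}(\chi)$ and $\tilde Q=\varphi_{\chi(w)^*}(Q)$. By (10) and the invariance of $h$,
$$J_w(G)=\int h(\tilde\chi,\tilde Q^*)\,|z-w|^{-2}.$$
Since $\tilde\chi(w)=0$, this is infinite unless $\tilde Q(w)=0$.

Suppose $\tilde Q(w)=0$. Then $F=\operatorname{tr}\log(I-\tilde\chi\tilde Q)$ is analytic for $|z|\ge1$, infinity included, and vanishes to second order at $w$. On the circle, $F/|z-w|^2=-zwF/(z-w)^2$. The right side is analytic for $|z|\ge1$ and vanishes at infinity, so its mean is zero. By (4),
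$$J_w(G)=\int\big(\eta(\tilde\chi)+\eta(\tilde Q)\big)|z-w|^{-2}<\infty .$$
This is least exactly when $\tilde Q\equiv0$, that is, when $Q\equiv\chi(w)^*$. ∎

**Proof (Theorem 5).** Integrate (9) with $W=Q(z)$. Jensen's inequality for $\eta$ and the mean value property for the last term give
$$\mathcal I(\mathrm{LFT}(S,Q))\ge\mathcal I(S_{11})-\eta(\chi(\infty))+h(\chi(\infty),Q(\infty)^*),$$
with equality for constant $Q$. Therefore
$$\mathcal I_{\min}=\mathcal I(S_{11})-\eta(\chi(\infty)),\qquad\mathcal I(G_w)=\mathcal I_{\min}+h(\chi(w),\chi(\infty)).\tag{11}$$
The first formula is the classical one [4], [5].

The mean over $w$ of $\log|\det(I-\chi(w)\chi(\infty)^*)|$ is $-\eta(\chi(\infty))$. Hence (4), (10) and (11) yield
$$\int h(\chi(w),\chi(\infty))=\int\eta(\chi)-\eta(\chi(\infty))=\mathcal I_{\min}-\mathcal I_{\rm nc}.$$
This proves (7). Since $\mathcal I_{\rm nc}\ge0$, the centers with $\mathcal I(G_w)\le2\mathcal I_{\min}$ form a set of positive measure, so one of them is not a pole.

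For the examples, let $b\in\mathcal{RH}_\infty$ be a real scalar inner function of degree $n\ge1$ with $b(1)=1$, and let
$$T=\begin{bmatrix}\gamma(1-b)&b\\1&0\end{bmatrix}.$$
This stable plant has degree $n$ and satisfies (H₁)–(H₃). Its closed loops form the set $\gamma+b\,\mathcal{RH}_\infty$, so its optimal level is $\gamma$. By Schwarz's lemma, $\mathcal G$ consists of the functions $(\gamma+bQ)/(1+\gamma bQ)$ with $Q\in\mathcal{BH}_\infty$. Thus
$$S=\begin{bmatrix}\gamma&\sqrt{1-\gamma^2}\,b\\ \sqrt{1-\gamma^2}&-\gamma b\end{bmatrix}$$
is a generator, and (11) gives
$$\mathcal I_{\min}=\log\frac{1-\gamma^2b(\infty)^2}{1-\gamma^2},\qquad\mathcal I(G_w)=2\log\frac{|1-\gamma^2b(\infty)b(w)|}{1-\gamma^2}.$$

For statement 1, take $b=z^{-n}$. For statement 2, take $b=(1-tz^2)/(z^2-t)$ and let $t\uparrow1$. Then $\mathcal I_{\min}\to0$, while the entropy at $w=\pm1$ tends to $2\log\frac{1+\gamma^2}{1-\gamma^2}>0$. ∎

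### B. Locating a good center

In this subsection functions are written in the variable $\lambda=1/z$, so they are analytic on $\overline{\mathbb D}$. Geodesics are those of the Poincaré disk.

**Proposition 10.** *Let $\chi,Q\in\mathcal{BH}_\infty$ have sizes $p\times m$ and $m\times p$. Suppose that $\deg\chi\le N$ and that $d(\chi,Q^*)\le r$ on $\partial\mathbb D$.*

*(a) If $\zeta$ lies on the geodesic with endpoints $\lambda_1,\lambda_2\in\partial\mathbb D$, then*
$$d(\chi(\lambda_1),\chi(\zeta))+d(\chi(\zeta),\chi(\lambda_2))\le2Nr .$$

*(b) With $\mu=\min\{m,p,N\}$, there is $\omega\in\partial\mathbb D$ such that*
$$d(\chi(\omega),\chi(\lambda))\le\big(N+\sqrt\mu+\tfrac13\big)r\qquad\text{for all }\lambda\in\partial\mathbb D .$$

**Proof.** We may assume $N\ge1$. Put $\rho=\tanh r$. The hypotheses are preserved by composition with automorphisms of $\mathbb D$, by transposition, and by $(\chi,Q)\mapsto(\varphi_Y(\chi),\varphi_{Y^*}(Q))$ for constant $Y$.

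*Step 1: a Hankel operator.* Spectral factorization gives $a,c$, invertible in $\mathcal{RH}_\infty$, with
$$a^*(I-\chi^*\chi)a=I,\qquad c(I-\chi\chi^*)c^*=I\qquad\text{on }\partial\mathbb D .$$
The factor $a^{-1}$ can be realized with the state and input matrices of $\chi$, so $\deg(\chi a)\le N$.

Let $R=c^{-*}\chi a$ have Fourier coefficients $R_j$, and set $\Gamma_k=[R_{i+j+k}]_{i,j\ge0}$. This matrix represents $P_{\ge k}R|_{L^2_{\le0}}$, where the subscripts indicate Fourier supports. Since $c^{-*}$ is antianalytic, $P_{\ge1}R=P_{\ge1}c^{-*}P_{\ge1}\chi a$. Kronecker's theorem gives $\operatorname{rank}\Gamma_1\le N$.

For $Y\in\mathbb B$ we have on the circle
$$R^Y:=c^{-*}(I-Y\chi^*)^{-1}(\chi-Y)a=R-c^{-*}(I-Y\chi^*)^{-1}Ya^{-*}.\tag{12}$$
By (1), $R^Y$ equals $\varphi_\chi(Y)$ up to unitary factors, so $\|R^Y\|=\tanh d(\chi,Y)$ pointwise. Taking $Y=0$ gives $\|\Gamma_0\|<1$. Taking $Y=Q(\lambda)^*$ makes the last term of (12) antianalytic, and gives $\|\Gamma_1\|\le\rho$.

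For a strict contraction $X$ of finite rank, put $\Psi(X)=\sum_i\operatorname{artanh}\sigma_i(X)$. Since $\Gamma_2$ is a submatrix of $\Gamma_1$,
$$\Psi(\Gamma_2)\le\Psi(\Gamma_1)\le Nr.\tag{13}$$

*Step 2: a trace inequality.* We claim that
$$\Psi(\Gamma_0)\ge\Psi(\Gamma_2)+\Psi(\chi(0)).\tag{14}$$
For positive definite matrices $H,H'$, let $\ell(H,H')=\sum_i|\log\nu_i|$, where the $\nu_i$ are the eigenvalues of $H^{-1}H'$. This quantity is invariant under simultaneous congruence and under inversion, and
$$\ell(H,H')=\min_{Z\ge H,\ Z\ge H'}\log\frac{(\det Z)^2}{\det H\,\det H'}.$$
To see this, reduce to $H=I$ and $H'=\operatorname{diag}(\nu_i)$. The ordered eigenvalues of any such $Z$ are at least $\max(1,\nu_i)$, and a diagonal $Z$ attains these values.

Principal blocks and Schur complements are monotone, and $\det H=\det H_{22}\det(H/H_{22})$. Applying this to a minimizing $Z$ gives
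$$\ell(H,H')\ge\ell(H_{22},H'_{22})+\ell(H/H_{22},H'/H'_{22}).\tag{15}$$

We use (15) for
$$H=\begin{bmatrix}I&-\Gamma_0^*\\-\Gamma_0&I\end{bmatrix},\qquad H'=\begin{bmatrix}I&\Gamma_0^*\\ \Gamma_0&I\end{bmatrix}\qquad\text{on }L^2_{\le0}\oplus L^2_{\ge0},$$
with block $22$ the orthogonal complement of the constants. To work with matrices, restrict to the sum of the constants, $\operatorname{ran}\Gamma_0^*\oplus0$ and $0\oplus\operatorname{ran}\Gamma_0$. This space is finite–dimensional, and both operators are the identity on its complement. The left side of (15) is $4\Psi(\Gamma_0)$, and the first term on the right is $4\Psi(\Gamma_2)$.

To find the last term, note that the definitions of $a$ and $c$ give $Ra^*=c\chi$ and $R^*c=a^*\chi^*$. Hence, column by column,
$$H\begin{bmatrix}a^*&a^*\chi^*\\ c\chi&c\end{bmatrix}=\begin{bmatrix}P_{\le0}\,a^{-1}&0\\0&P_{\ge0}\,c^{-*}\end{bmatrix}=\Lambda^{-1},\qquad\Lambda=\operatorname{diag}\big(a(0),c(0)^*\big).$$
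The compression of $H^{-1}$ to the constants is therefore
$$(H/H_{22})^{-1}=\Lambda^*\begin{bmatrix}I&\chi(0)^*\\ \chi(0)&I\end{bmatrix}\Lambda .$$
For $H'$ the off–diagonal signs are reversed. The last term of (15) is thus $4\Psi(\chi(0))$, which proves (14).

*Step 3: Schur parameters.* Define $\chi_0=\chi$, $Y_k=\chi_k(0)$ and $\lambda\chi_{k+1}=\varphi_{Y_k}(\chi_k)$. Each $\chi_k$ lies in $\mathcal{BH}_\infty$. By (2) and its counterpart for adjoints, the factors for $\chi_1$ can be taken to be
$$D_{Y_0}^{-1}(I-Y_0^*\chi)a\qquad\text{and}\qquad c(I-\chi Y_0^*)D_{Y_0^*}^{-1}.$$
The corresponding symbol is $\lambda^{-1}R^{Y_0}$. By (12), $\Gamma_j(\chi_1)=\Gamma_{j+1}(\chi)$ for $j\ge0$, and by induction $\Gamma_j(\chi_k)=\Gamma_{j+k}(\chi)$.

Inequality (14) for $\chi_k$ now gives $d(0,Y_k)\le\Psi(Y_k)\le\Psi(\Gamma_k)-\Psi(\Gamma_{k+2})$. Summing and using (13),
$$\sum_{k\ge1}d(0,Y_k)\le2Nr.\tag{16}$$

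*Step 4: proof of (a).* Fix $0\le t\le t'<1$ and an integer $K$. Put $f_K\equiv Y_K$ and $f_k=\varphi_{-Y_k}(\lambda f_{k+1})$ for $k<K$. Let
$$L_k=d(Y_k,f_k(t))+d(f_k(t),f_k(t')).$$
With $X=f_{k+1}(t)$ and $X'=f_{k+1}(t')$, invariance of $d$, the triangle inequality and (3) give
$$\begin{aligned}L_k&=d(0,tX)+d(tX,t'X')\le d(0,t'X)+d(t'X,t'X')\\&\le d(0,X)+d(X,X')\le d(0,Y_{k+1})+L_{k+1}.\end{aligned}$$
Since $L_K=0$, (16) gives $L_0\le2Nr$.

The contractive functions $f_0$ and $\chi$ share their first $K+1$ Taylor coefficients, so $f_0\to\chi$ in $\mathbb D$ as $K\to\infty$. Therefore
$$d(\chi(0),\chi(t))+d(\chi(t),\chi(t'))\le2Nr .$$
Any three ordered points of a geodesic can be moved to $0,t,t'$ by an automorphism of $\mathbb D$. Letting the outer two tend to the endpoints proves (a).

*Step 5: two local estimates.* Suppose that $\chi(0)=0$ and let $x$ be a unit vector. Then $c\chi x=P_{\ge1}Ra^*x$, so $\|c\chi x\|_2\le\rho\|a^*x\|_2$. On the circle,
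$$\|a^*x\|^2=x^*(I-\chi^*\chi)^{-1}x=1+\|c\chi x\|^2 .$$
It follows that
$$\Omega:=\int\big((I-\chi^*\chi)^{-1}-I\big)\le\frac{\rho^2}{1-\rho^2}\,I=(\sinh^2r)\,I.\tag{17}$$

The function $\chi$ annihilates the kernel of the input matrix of a minimal realization, so $\operatorname{rank}\Omega\le\min\{m,N\}$. The trace of $\Omega$ is unchanged when $\chi$ is transposed. Hence
$$\int\sinh^2d(0,\chi)\le\operatorname{tr}\Omega\le\mu\sinh^2r\le\sinh^2(\sqrt\mu\,r).$$
This gives the first estimate:
$$d(0,\chi(\omega))\le\sqrt\mu\,r\qquad\text{for some }\omega\in\partial\mathbb D.\tag{18}$$

Next, $x^*(I-\chi^*\chi)^{-1}x\ge(1-\|\chi x\|^2)^{-1}$. By (17) and Jensen's inequality, $\|\chi x\|_2\le\rho$. The Cauchy–Schwarz inequality for the Taylor series gives $\|\chi(\zeta)\|\le\rho|\zeta|/\sqrt{1-|\zeta|^2}$. For $|\zeta|\le2-\sqrt3$ this is at most $\rho/3$. By convexity of $\operatorname{artanh}$ on $[0,1)$,
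$$d(0,\chi(\zeta))\le r/3\qquad\text{for }|\zeta|\le2-\sqrt3.\tag{19}$$

*Step 6: proof of (b).* For $\lambda\in\partial\mathbb D$ define the compact set
$$\mathcal A_\lambda=\{\zeta\in\overline{\mathbb D}:d(\chi(\lambda),\chi(\zeta))\le(N+\tfrac13)r\}.$$
We claim that the closed hyperbolic convex hull of any $\lambda_1,\dots,\lambda_l\in\partial\mathbb D$ is covered by the sets $\mathcal A_{\lambda_i}$. Each vertex lies in its own set. For a point $\zeta\in\mathbb D$ of the hull, the invariances allow us to assume $\zeta=0$ and $\chi(0)=0$.

Then $0$ lies in the Euclidean convex hull of at most three vertices, so two vertices subtend an angle $\theta\in[2\pi/3,\pi]$. The geodesic joining them contains a point $\zeta'$ with $|\zeta'|=\tan\frac{\pi-\theta}4\le2-\sqrt3$. By (a), one of the two vertices satisfies $d(\chi(\lambda_i),\chi(\zeta'))\le Nr$. By (19), $0\in\mathcal A_{\lambda_i}$, as claimed.

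We now use the Knaster–Kuratowski–Mazurkiewicz–Fan lemma [16]. It says that compact sets indexed by points of a Euclidean space have a common point, provided the convex hull of any finitely many indices is covered by the corresponding sets. In the Klein model, hyperbolic hulls are Euclidean hulls. Hence some $\zeta\in\overline{\mathbb D}$ belongs to every $\mathcal A_\lambda$.

If $|\zeta|=1$, take $\omega=\zeta$. Otherwise normalize to $\zeta=0$ and $\chi(0)=0$, and take $\omega$ from (18). The triangle inequality proves (b). ∎

**Proof (Theorem 6).** Let $S=T\otimes\mathbf C$ and $r>\operatorname{artanh}\gamma$. Choose $Q\in\mathcal{BH}_\infty$ with $\|\mathrm{LFT}(S,Q)\|_\infty\le\tanh r$. By (8), $d(\chi,Q^*)\le r$ on the circle. Proposition 10(b) with $N=2n$ gives a center $w$ such that
$$d(\chi(w),\chi(z))\le(2n+\sqrt\mu+\tfrac13)r\qquad(z\in\partial\mathbb D).$$
For square plants the left side equals $\operatorname{artanh}\|G_w(z)\|$. In general, $\Phi_z$ does not increase $d$, so
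$$\operatorname{artanh}\|G_w(z)\|\le r+d(Q(z)^*,\chi(w))\le2r+d(\chi(z),\chi(w)).$$

Taking $r$ close to $\operatorname{artanh}\gamma>0$ gives the stated bounds with strict inequality. By (6), $\|G_w\|_\infty$ is continuous in $w$, so $w$ can be moved off the poles of $T$. ∎

### C. The extremal plants

**Proof (Theorem 7).** We work in the variable $s=\sigma(z+1)/(z-1)$, with $\sigma>0$ to be chosen. The points $z=1,-1,\infty$ become $s=\infty,0,\sigma$.

*The plant.* For $\tau>1$ let $s_j=\tau^j$, $1\le j\le2n$, and put
$$p_o=\prod_{j\text{ odd}}(s-s_j),\qquad p_e=\prod_{j\text{ even}}(s-s_j),\qquad f=\frac{p_o-p_e}{p_o+p_e}.$$
For $g>0$ define
$$T=\begin{bmatrix}gf&1+f\\1-f&-f/g\end{bmatrix}=\begin{bmatrix}0&1\\1&0\end{bmatrix}+f\begin{bmatrix}g\\-1\end{bmatrix}\begin{bmatrix}1&1/g\end{bmatrix}.\tag{20}$$
The function $f$ has degree $n$ and vanishes at $s=\infty$. A minimal realization of $f$ gives one of $T$ that is also minimal for $T_{22}$, so (H₁) holds. The zeros of $T_{12}$ and $T_{21}$ are the roots of $p_o$ and $p_e$, so (H₂) and (H₃) hold. The polynomial $p_o+p_e$ changes sign on $(s_1,s_2)$. Taking $\sigma$ to be a root there makes $T$ improper in $z$.

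*Its closed loops.* Write a controller as $K=g(x-y)/(x+y)$, with coprime polynomials $x,y$. The closed–loop characteristic polynomial is $p_ox+p_ey$, and
$$G=g\,\frac{p_ox-p_ey}{p_ox+p_ey}.$$
Every internally stable closed loop therefore satisfies
$$G(s_j)=(-1)^jg,\qquad1\le j\le2n.\tag{21}$$
Conversely, let $G=gu/q$ be proper in $s$ and satisfy (21), with $q$ Hurwitz. Then $x=(q+u)/(2p_o)$ and $y=(q-u)/(2p_e)$ are polynomials with $p_ox+p_ey=q$. Comparing leading coefficients gives $\deg(x+y)=\deg q-n$. So $K$ is proper in $s$, is stabilizing, and produces $G$.

The optimal level is thus that of the interpolation problem (21). By homogeneity it equals $g\,\vartheta(\tau)$, where $\vartheta(\tau)\ge1$. At a level $g'>g$, the diagonally rescaled Pick matrix has entries
$$\frac{2\sqrt{s_is_j}}{s_i+s_j}\big(g'^2-(-1)^{i+j}g^2\big).$$
It tends to $(g'^2-g^2)I$ as $\tau\to\infty$, so $\vartheta(\tau)\to1$. Choose $g=\gamma/\vartheta(\tau)$. Then the optimal level is exactly $\gamma$, and $g\to\gamma$.

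*The prescribed center.* For real $|v|<1$ put $m_v(x)=(x+v)/(1+vx)$. Let
$$\beta_j=\frac{s-s_j}{s+s_j},\qquad\Theta_j[F]=m_{v_j}\big(\beta_j\,m_{-v_j}(F)\big).$$
By Schwarz's lemma, $\Theta_j$ maps $\mathcal{BH}_\infty$ bijectively onto the set of its elements that equal $v_j$ at $s_j$. Define $v_j$ successively by applying $\Theta_{j-1}^{-1}\circ\dots\circ\Theta_1^{-1}$, evaluated at $s=s_j$, to the number $(-1)^jg$. This is Nevanlinna's algorithm. The $v_j$ are real, they lie in $(-1,1)$ because $\mathcal G$ is nonempty, and
$$\mathcal G=\{\Theta_1\circ\dots\circ\Theta_{2n}[F]:F\in\mathcal{BH}_\infty\}.$$
Each $m_v$, and each multiplication by $\beta_j$, is the LFT of a $2\times2$ inner matrix with diagonal entries in $\mathcal{BH}_\infty$. The Redheffer product $S'$ of these matrices is therefore a generator.

At $s=\infty$ every $\Theta_j$ is the identity, so $S'_{11}$ and $S'_{22}$ vanish there. By Proposition 3,
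$$G_{z_0}=S'_{11}=\Theta_1\circ\dots\circ\Theta_{2n}[0].$$
As $\tau\to\infty$, $\beta_i(s_j)\to1$ for $i<j$, so by induction $v_j\to(-1)^j\gamma$. At $s=0$ we have $\beta_j=-1$, and $\Theta_j$ acts on $t=\operatorname{artanh}F$ as the reflection $t\mapsto2\operatorname{artanh}v_j-t$. With $r=\operatorname{artanh}\gamma$,
$$\operatorname{artanh}G_{z_0}\big|_{s=0}=2\sum_{j=1}^{2n}(-1)^{j-1}\operatorname{artanh}v_j\ \longrightarrow\ -4nr .$$

Fix $\tau$ large and return to the variable $z$. For both $S=T\otimes\mathbf C$ and $S=S'$ we have $\chi(1)=0$, and the equality in (8) gives
$$d(\chi(1),\chi(-1))=\operatorname{artanh}|G_{z_0}(-1)|>(4n-\varepsilon)r.\tag{22}$$
In particular, $\kappa(G_{z_0})>4n-\varepsilon$.

*Other parameters.* Let $S=T\otimes\mathbf C$, let $Q\in\mathcal{BH}_\infty$ have degree at most $k$, and put $r'=\operatorname{artanh}\|\mathrm{LFT}(S,Q)\|_\infty$. By (8), $d(Q,\chi^*)\le r'$ on the circle. Proposition 10(a), with the roles of $\chi$ and $Q$ exchanged, gives $d(Q(1),Q(-1))\le2kr'$. With (22),
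$$(4n-\varepsilon)r<r'+2kr'+r'.$$
Hence $r'/r>(2n-\varepsilon)/(k+1)$. By (6), the case $k=0$ covers every center. ∎

**Proof (Theorem 8).** Use the same plant and the generator $S'$, with $\tau$ fixed so that (22) holds, but now let $\sigma\to\infty$. As functions of $s$, neither $T$ nor $S'$ changes. The optimal level and the distance in (22) are therefore independent of $\sigma$.

Put $\chi=S'_{22}$. For each fixed $z\ne-1$, the corresponding $s$ tends to infinity. Thus $\chi(\infty)\to0$, and $\mathcal I_{\min}\le\mathcal I(S'_{11})\to0$ by bounded convergence.

If $\mathcal I(G_w)\le M\mathcal I_{\min}$, then (11) gives $h(\chi(w),\chi(\infty))\le(M-1)\mathcal I_{\min}$. Hence $\chi(w)\to0$, uniformly over all such centers. For large $\sigma$, (8) and (22) give
$$\operatorname{artanh}\|G_w\|_\infty\ge d(0,\chi(-1))-d(0,\chi(w))>(4n-\varepsilon)r .\qquad∎$$
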